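\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}

\begin{document}

\title[Multilevel Preconditioners for Reaction-Diffusion Problems]
{A Short Analysis of Multilevel Preconditioners for Reaction-Diffusion Problems with Jump Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{65F10, 65N30, 65N55}
\keywords{Reaction-Diffusion Equations, Jump Coefficients, BPX, Multigrid, Effective Condition Number}

\begin{abstract}
In this paper, we give a short, self-contained proof of the condition number estimates of Kolev, Xu and Zhu [J. Sci. Comput. 2016] for the BPX and V-cycle preconditioners applied to reaction-diffusion problems with piecewise-constant coefficients. We take ordinary $L^2$ projections on each coarse element and glue them together. A single inequality for the gluing error controls both the reaction and the diffusion term, so that no weighted projections or fractional-order norms are needed. For the V-cycle, the argument also removes a logarithmic factor. In particular, for a constant diffusion coefficient the V-cycle converges uniformly in the mesh size and in the reaction coefficient.
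\end{abstract}

\maketitle

\section{Introduction}

This paper concerns multilevel preconditioners for linear finite element discretizations of
\begin{equation}\label{eq:model}
\left\{\begin{array}{rl}
-\nabla\cdot(\omega\nabla u)+\rho\,u=f&\text{ in }\Omega,\\
u=0&\text{ on }\Gamma_D,\\
\omega\,\partial_n u=g_N&\text{ on }\Gamma_N,
\end{array}\right.
\end{equation}
on a polygonal or polyhedral domain $\Omega\subset\mathbb R^d$, $d=2,3$. The coefficients $\omega>0$ and $\rho\ge0$ are constant on each of finitely many subdomains. Their contrasts $\cJ(\omega)$ and $\cJ(\rho)$, the ratios of the largest to the smallest value, may be arbitrarily large.

For constant coefficients, multigrid is robust in the ratio of diffusion to reaction \cite{OR}. For $\rho=0$ and discontinuous $\omega$, the theory goes back to the weighted $L^2$ projection estimates of Bramble and Xu \cite{BX}, recently refined in \cite{HL}. Quasi-monotone coefficients were treated in \cite{DSW}, and the worst-case behavior of the BPX preconditioner \cite{BPX} was determined in \cite{Os}. Xu and Zhu \cite{XZhu} proved that the jumps spoil at most $m_0$ eigenvalues of the preconditioned operator, where $m_0$ is the number of floating subdomains.

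Kolev, Xu and Zhu \cite[Theorems 4.9 and 4.11]{KXZ} allowed both coefficients to jump. They bounded the effective condition numbers of BPX and the V-cycle by powers of $|\log h|$ when $\omega$ and $\rho$ are ordered in the same way, and obtained bounds involving only the smaller contrast otherwise. Their proof, the only one we know, compares a dual-basis interpolant with three global projections. The unweighted projection brings in the BPX norm equivalence on $\Omega$. The $\omega$-weighted one brings in the logarithmic estimate of \cite{BX}. The $\rho$-weighted one requires a second estimate from \cite{BX}, used in fractional-order norms. The V-cycle is then treated through the identity of \cite{XZik}, by adapting a lemma of \cite{XZhu}.

In this paper, we prove both theorems without these comparisons. We project a finite element function $v$ onto level $k$ separately on each coarse element. The increments $w_j$ of these projections are stable for all coefficients, since a coarse element sees no jump. What remains is the cost of restoring continuity. As $v$ is continuous, the jump of its level $k$ projection on any coarse face, edge or vertex has two expressions:
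\begin{equation}\label{eq:idea}
\sum_{j\le k}[w_j]=-\sum_{j>k}[w_j].
\end{equation}
All the interface estimates follow by applying an inverse inequality to each term on one of the two sides. The resulting proof uses only textbook facts, which are listed in Section~\ref{sec:pre}. It recovers the bounds of \cite{KXZ} in full. For the V-cycle, it also replaces the terms $\cJ(\omega)|\log h|$ and $\cJ(\rho)|\log h|$ in those bounds by $\cJ(\omega)$ and $\cJ(\rho)$.

Several ingredients are borrowed. Local $L^2$ projections are glued in \cite{BX,HL}. Taking nodal values from the side of the largest coefficient is a standard device, see \cite{DSW,Os,KXZ}. An expansion in the increments of a fully discontinuous projection is used for the reaction term in \cite[Lemma 4.2]{KXZ}. Our contribution is to break continuity on the coarse mesh only, and to derive the estimates for both coefficients and both preconditioners from \eqref{eq:idea}.

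Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:interp} constructs the interpolation operator and estimates the gluing error. Section~\ref{sec:multi} applies this estimate to the two preconditioners.

We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on the fixed coarse mesh and the regularity and ratio of the refinement. Thus $C$ is independent of $h$, $\omega$ and $\rho$. We write $x\simeq y$ if $x\lesssim y\lesssim x$.

\section{Notation and Preliminaries}\label{sec:pre}

The setting is that of \cite{KXZ}. The domain $\Omega$ is partitioned into connected open subdomains $\Omega_1,\dots,\Omega_M$, on which the coefficients have the values $\omega_m>0$ and $\rho_m\ge0$. A fixed conforming triangulation $\cT_0$ resolves the subdomains and $\Gamma_D$. Elements are closed simplices. A \emph{face} may have any dimension, and a \emph{facet} is a face of dimension $d-1$. As usual, $\Omega$ lies locally on one side of its boundary. We use this only in the following form:
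\begin{itemize}
\item[(G)] Any two elements of $\cT_0$ containing a point $x$ are joined by a chain of elements containing $x$, in which consecutive elements share a facet.
\end{itemize}

Uniform refinement gives nested shape-regular meshes $\cT_0,\dots,\cT_L$, $L\ge1$. The elements of $\cT_k$ have diameter $\simeq h_k:=\gamma^k$, where $0<\gamma<1$, and $\cN_k$ is its set of nodes. We put $h=h_L$, so that $L\simeq|\log h|$. Let $V_k$ be the space of continuous piecewise linear functions on $\cT_k$ that vanish on $\Gamma_D$, with nodal basis $\{\phi_{k,x}\}$, and let $V_h=V_L$.

We denote the $L^2$ norm and the $H^1$ semi-norm on a set $U$ by $\|\cdot\|_U$ and $|\cdot|_{1,U}$. For a weight with values $\tau_m\ge0$ on the subdomains, let
\[
\|v\|_{0,\tau}^2=\sum_m\tau_m\|v\|_{\Omega_m}^2,\qquad
|v|_{1,\tau}^2=\sum_m\tau_m|v|_{1,\Omega_m}^2,\qquad
\cJ(\tau)=\frac{\max_m\tau_m}{\min_m\tau_m},
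\]
with $\cJ(\tau)=\infty$ if some $\tau_m$ vanishes. The bilinear form of \eqref{eq:model} and the energy norm are given by
\[
a(u,v)=\int_\Omega(\omega\nabla u\cdot\nabla v+\rho\,uv)\,dx,\qquad
\|v\|_A^2=a(v,v)=|v|_{1,\omega}^2+\|v\|_{0,\rho}^2 .
\]
We assume that $\Gamma_D\ne\emptyset$ or $\rho\not\equiv0$, so that $a$ is positive definite. Define $A_k:V_k\to V_k$ by $(A_ku,v)=a(u,v)$, and set $A=A_L$. The projections onto $V_k$ that are orthogonal in $L^2(\Omega)$ and in $a(\cdot,\cdot)$ are $Q_k$ and $P_k$, respectively.

For a preconditioner $B$, let $\lambda_1\le\lambda_2\le\dots\le\lambda_{\max}$ be the eigenvalues of $BA$. The \emph{$m$-th effective condition number} is $\kappa_m(BA)=\lambda_{\max}/\lambda_{m+1}$, and $\kappa=\kappa_0$. By the min-max principle, a lower bound for the Rayleigh quotient of a self-adjoint operator on a subspace of codimension at most $m$ is a lower bound for its eigenvalue $\lambda_{m+1}$.

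A subdomain is \emph{floating} if its boundary contains no facet of $\Gamma_D$. Let $m_0$ be the number of floating subdomains, and let $\widetilde V_h\subset V_h$ consist of the functions with mean zero on each of them. This subspace has codimension at most $m_0$, and the Poincar\'e-Friedrichs inequality on each subdomain gives
\begin{equation}\label{eq:poincare}
\|v\|_{0,\omega}\lesssim|v|_{1,\omega},\qquad v\in\widetilde V_h .
\end{equation}

Next we recall the usual scaling estimates. For $T\in\cT_i$ and $k\ge i$, let $V_k(T)$ be the space of continuous functions on $T$ that are piecewise linear on $\cT_k$, with no boundary condition. Let $F$ be a face of $T$ of dimension $d-c$, $0\le c\le d$. If $F$ is a vertex, $\|z\|_F$ means $|z(F)|$. For $z\in V_k(T)$,
\begin{equation}\label{eq:scaling}
\|z\|_F^2\simeq h_k^{d-c}\!\sum_{x\in\cN_k\cap F}\!z(x)^2,\qquad
\|z\|_F\lesssim h_k^{-c/2}\|z\|_T,\qquad
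|z|_{1,T}\lesssim h_k^{-1}\|z\|_T .
\end{equation}
The second estimate follows from the first, applied to $F$ and to $T$. On level $k$ we use the norm
\[
\tn{z}_k^2=h_k^{-2}\|z\|_{0,\omega}^2+\|z\|_{0,\rho}^2 .
\]
The coefficients are constant on each element, so elementwise scaling gives
\begin{equation}\label{eq:diag}
\|z\|_A^2\lesssim\tn{z}_k^2\simeq\sum_{x}\|z(x)\phi_{k,x}\|_A^2,\qquad z\in V_k .
\end{equation}

On a coarse element $K\in\cT_0$ we use the existence of a bounded extension $H^1(K)\to H^1(\mathbb R^d)$, and the estimate $\|g-I_kg\|_K\lesssim h_k^2|g|_{H^2(K)}$ for the nodal interpolant $I_kg\in V_k(K)$. Finally, Young's convolution inequality gives, for real numbers $b_j$,
\begin{equation}\label{eq:young}
\sum_k\Big(\sum_j\gamma^{|k-j|/2}\,b_j\Big)^2\lesssim\sum_jb_j^2 .
\end{equation}
Level indices run from $0$ to $L$ unless a range is shown.

\section{Interpolation operator}\label{sec:interp}

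Fix $v\in V_h$. Let $q_k$ be the function whose restriction to each $K\in\cT_0$ is the $L^2(K)$ projection of $v$ onto $V_k(K)$. It may jump between coarse elements and need not vanish on $\Gamma_D$. Put
\[
w_0=q_0,\qquad w_k=q_k-q_{k-1}\quad(1\le k\le L),\qquad\text{so that}\qquad v=q_L=\sum_kw_k .
\]
The following lemma involves no coefficients and is classical. For completeness we include the Fourier argument, cf.\ \cite{BY}.

\begin{lemma}\label{lm:local}
For each $K\in\cT_0$,
\[
\sum_{k=0}^L\|w_k\|_K^2=\|v\|_K^2,\qquad
|w_0|_{1,K}^2+\sum_{k=1}^Lh_k^{-2}\|w_k\|_K^2\lesssim|v|_{1,K}^2 .
\]
\end{lemma}

\begin{proof}
The $w_k$ are orthogonal in $L^2(K)$, which gives the identity. The inequality is unchanged when a constant is added to $v|_K$, so we may assume that $v|_K$ has mean zero. Then $|w_0|_{1,K}\lesssim\|w_0\|_K\le\|v\|_K\lesssim|v|_{1,K}$, and $v|_K$ has an extension $g$ with $\|g\|_{H^1(\mathbb R^d)}\lesssim|v|_{1,K}$. Obtain $g_k$ from $g$ by truncating its Fourier transform to $h_k|\xi|\le1$. For $k<L$,
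\[
\|w_{k+1}\|_K\le\|v-q_k\|_K\le\|g-I_kg_k\|_K
\lesssim\|g-g_k\|_{\mathbb R^d}+h_k^2|g_k|_{H^2(\mathbb R^d)} .
\]
By Plancherel's theorem,
\[
\sum_{k=1}^Lh_k^{-2}\|w_k\|_K^2\lesssim
\int_{\mathbb R^d}\Big(\sum_{k:\,h_k|\xi|>1}h_k^{-2}+\sum_{k:\,h_k|\xi|\le1}h_k^2|\xi|^4\Big)|\hat g(\xi)|^2\,d\xi .
\]
Both sums in the integrand are geometric and are $\lesssim|\xi|^2$. Hence the integral is $\lesssim|g|_{1,\mathbb R^d}^2\lesssim|v|_{1,K}^2$.
\end{proof}

We now glue the pieces of $q_k$. A \emph{cell} is either an element of $\cT_0$ or a facet of $\cT_0$ lying in $\Gamma_D$. Given a numbering of the subdomains, we list the cells in a fixed order: first the Dirichlet facets, then the elements in $\Omega_1$, then those in $\Omega_2$, and so on. For a function $z$ defined elementwise on $\cT_0$, we write $z^K$ for its piece on the element $K$, and we set $z^K=0$ if $K$ is a Dirichlet facet. Let $K(x)$ be the first cell containing $x$, and define $\Pi_kv\in V_k$ by
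\[
(\Pi_kv)(x)=q_k^{K(x)}(x),\qquad x\in\cN_k .
\]
Note that $\Pi_Lv=v$. The \emph{gluing error} is
\[
e_k=\Pi_kv-q_k .
\]
The next lemma is the main step of the paper.

\begin{lemma}\label{lm:glue}
For any numbering of the subdomains and any weight with $\tau_1\ge\dots\ge\tau_M\ge0$,
\begin{align}
\sum_k\|e_k\|_{0,\tau}^2&\lesssim\|v\|_{0,\tau}^2,\label{eq:g0}\\
\sum_kh_k^{-2}\|e_k\|_{0,\tau}^2&\lesssim L^2\big(\|v\|_{0,\tau}^2+|v|_{1,\tau}^2\big),\label{eq:g1}\\
\sum_kh_k^{-2}\|e_k\|_{\Omega}^2&\lesssim|v|_{1,\Omega}^2.\label{eq:g2}
\end{align}
\end{lemma}

\begin{proof}
By a \emph{pair} $(K,K')$ we mean an element $K\in\cT_0$ and an earlier cell $K'$ that meets it. Then $F=K\cap K'$ is a common face, of dimension $d-c$ with $c\ge1$. Let $U=K\cup K'$ if $K'$ is an element, and $U=K$ otherwise. Write $[z]=(z^K-z^{K'})|_F$ and $b_j=\|w_j\|_U$, and define
\[
\delta_k^2=\delta_k(K,K')^2=h_k^d\sum_{x\in\cN_k\cap F}[q_k](x)^2 .
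\]
By \eqref{eq:scaling}, we have $\delta_k\simeq h_k^{c/2}\|[q_k]\|_F$ and $\|[w_j]\|_F\lesssim h_j^{-c/2}b_j$. Since $[v]=0$,
\[
[q_k]=\sum_{j\le k}[w_j]=-\sum_{j>k}[w_j],
\]
and therefore
\begin{equation}\label{eq:key}
\delta_k\lesssim\min\Big\{\sum_{j\le k}\gamma^{c(k-j)/2}\,b_j,\ \sum_{j>k}\gamma^{c(k-j)/2}\,b_j\Big\}.
\end{equation}
We read off three consequences of \eqref{eq:key}:
\begin{align*}
c\ge1:&\quad \delta_k\lesssim\sum_{j\le k}\gamma^{(k-j)/2}\,b_j,
&&\text{so}\quad\sum_k\delta_k^2\lesssim\|v\|_U^2;\\
c=1:&\quad \frac{\delta_k}{h_k}\lesssim\sum_{j>k}\gamma^{(j-k)/2}\,\frac{b_j}{h_j},
&&\text{so}\quad\sum_k\frac{\delta_k^2}{h_k^2}\lesssim|v|_{1,U}^2;\\
c\ge2:&\quad \frac{\delta_k}{h_k}\lesssim\sum_{j\le k}\frac{b_j}{h_j},
&&\text{so}\quad\sum_k\frac{\delta_k^2}{h_k^2}\lesssim L^2\big(\|v\|_U^2+|v|_{1,U}^2\big).
\end{align*}
The bounds on the right follow from Lemma~\ref{lm:local}, combined with \eqref{eq:young} in the first two lines and with the Cauchy-Schwarz inequality in the third. Note that $b_0$ does not occur in the second line.

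At a node $x\in\cN_k\cap K$ we have $e_k^K(x)=q_k^{K(x)}(x)-q_k^K(x)$, and either $K(x)=K$ or $(K,K(x))$ is a pair. Thus \eqref{eq:scaling} gives
\[
\|e_k\|_K^2\lesssim\sum_{K':\,(K,K')\text{ a pair}}\delta_k(K,K')^2 .
\]
Multiply by $\tau|_K$ and sum over $K$. The number of pairs is fixed, and $\tau|_K\le\tau$ on $U$ by the ordering of the cells. So the first line above gives \eqref{eq:g0}, and the other two give \eqref{eq:g1}.

For \eqref{eq:g2}, join $K$ to $K(x)$ by a chain as in (G), without repetitions. If $K(x)$ is a Dirichlet facet, join $K$ to the element that has this facet and append $K(x)$. Telescoping along the chain writes $e_k^K(x)$ as a sum of a bounded number of terms $\pm[q_k](x)$, each belonging to a pair with $c=1$. Hence $\|e_k\|_\Omega^2\lesssim\sum\delta_k^2$, where the sum runs over the pairs with $c=1$ only. The second line above now gives \eqref{eq:g2}.
\end{proof}

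\section{Multilevel Preconditioners}\label{sec:multi}

Following \cite{KXZ}, we distinguish two cases:
\begin{itemize}
\item[(C1)] The subdomains can be numbered so that both $\omega_1\ge\dots\ge\omega_M$ and $\rho_1\ge\dots\ge\rho_M$.
\item[(C2)] There is no such numbering.
\end{itemize}
The preconditioners do not depend on the numbering, so we are free to choose it in each estimate.

\subsection{Stable Decomposition}

For $v\in V_h$ we use the splitting
\[
v=\sum_kv_k,\qquad v_0=\Pi_0v,\qquad v_k=\Pi_kv-\Pi_{k-1}v\in V_k\quad(k\ge1).
\]
Both preconditioners will be estimated through the quantity
\[
S(v)=\|v\|_A^2+\sum_k\tn{e_k}_k^2 .
\]

\begin{lemma}\label{lm:stable}
For any numbering of the subdomains and all $v\in V_h$,
\begin{equation}\label{eq:stable}
\|v_0\|_A^2+\sum_{k=1}^L\tn{v_k}_k^2\lesssim S(v).
\end{equation}
Moreover, each of the following holds for a suitable numbering:
\begin{enumerate}
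\item In case {\rm(C1)}, $S(v)\lesssim L^2\|v\|_A^2$ for all $v\in\widetilde V_h$.
\item If $\cJ(\rho)<\infty$, then $S(v)\lesssim\max\{\cJ(\rho),L^2\}\|v\|_A^2$ for all $v\in\widetilde V_h$.
\item $S(v)\lesssim\cJ(\omega)\|v\|_A^2$ for all $v\in V_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $v_0=w_0+e_0$ and $v_k=w_k+e_k-e_{k-1}$. Multiply the two statements of Lemma~\ref{lm:local} by $\rho|_K$ and $\omega|_K$, respectively, and sum over $K$. This bounds the contribution of the $w_k$ to \eqref{eq:stable} by a multiple of $\|v\|_A^2$. For the $e_k$, use $|e_0|_{1,K}\lesssim\|e_0\|_K$ and $\tn{\cdot}_k\simeq\tn{\cdot}_{k-1}$.

For (1), take the numbering in (C1). Apply \eqref{eq:g0} with $\tau=\rho$, and \eqref{eq:g1} with $\tau=\omega$ followed by \eqref{eq:poincare}.

For (2), number by decreasing $\omega$. The diffusion term is bounded as in (1). By \eqref{eq:g0} with $\tau=1$,
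\[
\sum_k\|e_k\|_{0,\rho}^2\lesssim(\max_m\rho_m)\|v\|_\Omega^2\le\cJ(\rho)\|v\|_{0,\rho}^2 .
\]

For (3), number by decreasing $\rho$. The reaction term is bounded as in (1). By \eqref{eq:g2},
\[
\sum_kh_k^{-2}\|e_k\|_{0,\omega}^2\lesssim(\max_m\omega_m)|v|_{1,\Omega}^2\le\cJ(\omega)|v|_{1,\omega}^2 .\qedhere
\]
\end{proof}

\subsection{BPX Preconditioning}

The BPX preconditioner is $B=\sum_kR_kQ_k$. Here $R_0=A_0^{-1}$, and the other $R_k:V_k\to V_k$ are symmetric positive definite smoothers with
\begin{equation}\label{eq:smoother}
(R_k^{-1}z,z)\simeq\tn{z}_k^2,\qquad z\in V_k,\quad 1\le k\le L .
\end{equation}
This is the smoothing assumption in the form used in \cite[(4.7)]{KXZ}. By \eqref{eq:diag} it holds for the Jacobi smoother, and hence for the spectrally equivalent symmetric Gauss-Seidel smoother.

\begin{lemma}\label{lm:bpx}
We have $\lambda_{\max}(BA)\lesssim L$, and $(B^{-1}v,v)\lesssim S(v)$ for all $v\in V_h$.
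\end{lemma}

\begin{proof}
By \eqref{eq:diag} and \eqref{eq:smoother}, $R_k\lesssim A_k^{-1}$ as quadratic forms. Since $Q_kA=A_kP_k$,
\[
a(BAv,v)=\sum_k(R_kA_kP_kv,A_kP_kv)\lesssim\sum_k\|P_kv\|_A^2\le(L+1)\|v\|_A^2 .
\]
Next let $g=B^{-1}v$, so that $\sum_k(R_kQ_kg,Q_kg)=(Bg,g)=(g,v)$. The Cauchy-Schwarz inequality gives
\[
(g,v)=\sum_k(Q_kg,v_k)\le(g,v)^{1/2}\Big(\sum_k(R_k^{-1}v_k,v_k)\Big)^{1/2}.
\]
The last sum is $\lesssim S(v)$ by \eqref{eq:smoother} and \eqref{eq:stable}.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 4.9]{KXZ}}]\label{thm:bpx}
Let $B$ be the BPX preconditioner.
\begin{enumerate}
\item In case {\rm(C1)}, $\kappa_{m_0}(BA)\lesssim|\log h|^3$.
\item For all coefficients, $\kappa_{m_0}(BA)\lesssim\max\{\cJ(\rho)|\log h|,\ |\log h|^3\}$.
\item For all coefficients, $\kappa(BA)\lesssim\cJ(\omega)|\log h|$.
\end{enumerate}
In particular, {\rm(2)} and {\rm(3)} cover case {\rm(C2)} with $\cJ(\omega)>\cJ(\rho)$ and with $\cJ(\omega)\le\cJ(\rho)$, respectively.
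\end{theorem}

\begin{proof}
The operator $BA$ is self-adjoint in $(B^{-1}\cdot,\cdot)$, with Rayleigh quotient $\|v\|_A^2/(B^{-1}v,v)$. By Lemma~\ref{lm:bpx}, this quotient is $\gtrsim\|v\|_A^2/S(v)$. In the three cases, Lemma~\ref{lm:stable} and the min-max principle give, respectively,
\begin{equation}\label{eq:lower}
\lambda_{m_0+1}^{-1}\lesssim L^2,\qquad
\lambda_{m_0+1}^{-1}\lesssim\max\{\cJ(\rho),L^2\},\qquad
\lambda_1^{-1}\lesssim\cJ(\omega).
\end{equation}
Multiply by $\lambda_{\max}\lesssim L\simeq|\log h|$.
\end{proof}

\subsection{Multigrid V-cycle}

Now let $R_k$ be one point Gauss-Seidel sweep on level $k\ge1$, so that $R_k^*$ is the sweep in the reverse order. The V-cycle preconditioner of \cite[Algorithm 4.1]{KXZ} is $B=B_L$, where $B_0=A_0^{-1}$ and
\[
I-B_kA_k=(I-R_k^*A_k)(I-B_{k-1}Q_{k-1}A_k)(I-R_kA_k).
\]
Unrolling the recursion gives the usual product form (see \cite{BPWX})
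\[
I-BA=EE^\dagger,\qquad E=E_L\cdots E_1E_0,\qquad E_0=I-P_0,\qquad E_k=I-R_k^*A_kP_k,
\]
where $\dagger$ is the adjoint in $a(\cdot,\cdot)$. For $k\ge1$, the operator $E_k$ visits each free node $x$ of level $k$ once, and subtracts from the current function its $a$-orthogonal projection onto the span of $\phi_{k,x}$. The operators $EE^\dagger$ and $E^\dagger E$ have the same eigenvalues, with multiplicities. So $BA$ has the same eigenvalues as $I-E^\dagger E$, whose quadratic form in $a(\cdot,\cdot)$ is
\[
D(v)=\|v\|_A^2-\|Ev\|_A^2 .
\]

To bound $D(v)$ from below, we first estimate the interaction between the levels. For the diffusion term this is the standard strengthened Cauchy-Schwarz argument, cf.\ \cite{Xu}. The reaction term sees only the gluing error.

\begin{lemma}\label{lm:tail}
For all $v\in V_h$ and $z_k\in V_k$, $1\le k\le L$,
\[
\sum_{k=1}^L|a(z_k,v-\Pi_kv)|\lesssim\Big(\sum_{k=1}^L\tn{z_k}_k^2\Big)^{1/2}S(v)^{1/2}.
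\]
\end{lemma}

\begin{proof}
On each coarse element, $\rho$ is constant and $v-q_k$ is $L^2$-orthogonal to $z_k$. Hence
\[
\Big|\int_\Omega\rho\,z_k(v-\Pi_kv)\,dx\Big|=\Big|\int_\Omega\rho\,z_ke_k\,dx\Big|\le\tn{z_k}_k\tn{e_k}_k .
\]
In the diffusion term, write $v-\Pi_kv=\sum_{j>k}v_j$. The function $z_k$ is linear on each $T\in\cT_k$, so Green's formula and \eqref{eq:scaling} give
\[
\Big|\int_T\nabla z_k\cdot\nabla v_j\,dx\Big|=\Big|\int_{\partial T}(\partial_nz_k)\,v_j\,ds\Big|
\lesssim\frac{\|z_k\|_T}{h_k^{3/2}}\,\frac{\|v_j\|_T}{h_j^{1/2}}
=\gamma^{(j-k)/2}\,\frac{\|z_k\|_T}{h_k}\,\frac{\|v_j\|_T}{h_j}.
\]
Multiplying by $\omega|_T$, summing over $T$ and $j$, and adding the reaction term, we obtain
\[
|a(z_k,v-\Pi_kv)|\lesssim\tn{z_k}_k\Big(\tn{e_k}_k+\sum_{j>k}\gamma^{(j-k)/2}\tn{v_j}_j\Big).
\]
Now sum over $k$ and use the Cauchy-Schwarz inequality, \eqref{eq:young} and \eqref{eq:stable}.
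\end{proof}

The remaining step is a version of the usual computation for successive subspace corrections \cite{BPWX,Xu,XZik}.

\begin{lemma}\label{lm:mg}
For all $v\in V_h$, we have $\|v\|_A^2\lesssim D(v)^{1/2}S(v)^{1/2}$.
\end{lemma}

\begin{proof}
Write $r_k=E_k\cdots E_0v=v-(z_0+\dots+z_k)$, where $z_k\in V_k$ is the total correction on level $k$. For $k\ge1$, the correction made at the node $x$ is $z_k(x)\phi_{k,x}$. Every step is an $a$-orthogonal projection, so Pythagoras' theorem and \eqref{eq:diag} give
\begin{equation}\label{eq:D}
D(v)=\|z_0\|_A^2+\sum_{k=1}^L\sum_x\|z_k(x)\phi_{k,x}\|_A^2\simeq\|z_0\|_A^2+\sum_{k=1}^L\tn{z_k}_k^2 .
\end{equation}
Since $a(r_0,v_0)=0$ and $r_k+z_k=r_{k-1}$,
\begin{equation}\label{eq:split}
\begin{aligned}
\|v\|_A^2&=\sum_{k=0}^La(r_k+z_0+\dots+z_k,\,v_k)\\
&=a(z_0,v)+\sum_{k=1}^La(r_{k-1},v_k)+\sum_{k=1}^La(z_k,v-\Pi_kv).
\end{aligned}
\end{equation}
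Order the free nodes of level $k$ as $E_k$ visits them. Just after the visit to $x$, the current function $r_{k-1}-\sum_{y\le x}z_k(y)\phi_{k,y}$ is $a$-orthogonal to $\phi_{k,x}$. Therefore
\[
a(r_{k-1},v_k)=\sum_x\sum_{y\le x}a\big(z_k(y)\phi_{k,y},\,v_k(x)\phi_{k,x}\big)\lesssim\tn{z_k}_k\tn{v_k}_k,
\]
by \eqref{eq:diag} and because each node has a bounded number of neighbors. By \eqref{eq:D} and \eqref{eq:stable}, the middle term in the last line of \eqref{eq:split} is thus $\lesssim D(v)^{1/2}S(v)^{1/2}$. The first term has the same bound because $\|v\|_A^2\le S(v)$, and so does the third by Lemma~\ref{lm:tail}.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 4.11]{KXZ}}]\label{thm:mg}
Let $B$ be the V-cycle preconditioner.
\begin{enumerate}
\item In case {\rm(C1)}, $\kappa_{m_0}(BA)\lesssim|\log h|^2$.
\item For all coefficients, $\kappa_{m_0}(BA)\lesssim\max\{\cJ(\rho),\ |\log h|^2\}$.
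\item For all coefficients, $\kappa(BA)\lesssim\cJ(\omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The Rayleigh quotient $D(v)/\|v\|_A^2$ of $I-E^\dagger E$ is at most $1$, so $\lambda_{\max}(BA)\le1$. By Lemma~\ref{lm:mg}, the same quotient is $\gtrsim\|v\|_A^2/S(v)$. Lemma~\ref{lm:stable} and the min-max principle again give \eqref{eq:lower}.
\end{proof}

\begin{remark}
The corresponding bounds in \cite{KXZ} are $\max\{\cJ(\rho)|\log h|,|\log h|^2\}$ for {\rm(2)} and $\cJ(\omega)|\log h|$ for {\rm(3)}. The last estimate in \eqref{eq:lower} also gives
\[
\|I-BA\|_A=1-\lambda_1\le1-\frac{1}{C\cJ(\omega)} .
\]
For constant $\omega$, the V-cycle is therefore a contraction uniformly in $h$ and $\rho$, as was observed numerically in \cite[Table 4]{KXZ}.
\end{remark}

\end{document}
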